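# Universality, Doubly Exponential Sample Complexity and Hard Merging in Softmax-Gated Multinomial-Logistic Mixture of Experts Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax-gated multinomial-logistic mixtures of experts (SGMLMoE) are usually analyzed through inverse bounds in which slow rates come from redundant experts and disappear once those are merged. We show that no such description holds across the model, because SGMLMoE is *universal*. With binary labels and one covariate, every nonempty compact real algebraic set occurs, in finitely many copies, as the set of minimal representations of a single classifier. We then construct identifiable classifiers with $K$ distinct experts for which the exactly specified maximum-likelihood estimator converges at rate $N^{-1/(2q)}$ with $q=2^{K/12}$. No estimator improves on this rate locally uniformly. For bounded slopes, with expert slopes bounded away from zero, we prove a nearly matching bound $q\le K^{O(K)}$. Finally, we show that one over-specified fit can always be converted into a consistent order estimate and a pointwise root-$N$ parameter estimate, but that deciding whether even one expert can be removed is hard for the existential theory of the reals.

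## 1. Introduction

### 1.1 Mixture of Experts Models for Classification

A mixture of experts (Jacobs et al., 1991) averages several predictors with weights that depend on the input. In SGMLMoE, both the gate and the experts are softmax functions. A mixture of categorical laws is again categorical, so the label distribution at one input does not reveal the experts. They must be recovered from the way this distribution varies with the input. We ask how accurately this can be done, and whether the number of experts can be read off a single fit.

### 1.2 Inverse Bounds and Estimation Rates

Parameter rates are derived from inequalities of the form

$$\text{density error}\ \gtrsim\ (\text{parameter error})^q,$$

which give the rate $N^{-1/(2q)}$. In the standard examples, $q$ is linear in the number of colliding components. This holds for strongly identifiable mixtures (Heinrich and Kahn, 2018). For location–scale Gaussian mixtures, Ho and Nguyen (2016) expressed $q$ through a particular polynomial system. Zhang and Zhang (2026) proved that this system, and its analogue for Gaussian experts, has order $2m$ for $m$ components. They also showed that over-specified softmax gates admit exact replications, which a parameter loss must take into account.

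For SGMLMoE, Nguyen et al. (2024, Proposition 2.1 and Theorem 3.1) state that the model is identifiable. When the expert slopes are nonzero, they state an inverse bound with $q=1$ for exactly fitted experts and $q=2$ for over-fitted ones. Tran et al. (2026, Theorem 3) state the same exponents.

### 1.3 Model Selection by Merging

Tran et al. (2026) propose to fit one over-specified SGMLMoE by a minorization–maximization (MM) algorithm. They then merge nearby experts along a dendrogram, following Do et al. (2024). The goal is a cheap procedure that finds the number of experts and restores the parametric rate at every true model. We determine which parts of this goal are attainable.

### 1.4 Contributions and Paper Organization

- **Universality.** Every polynomial system with a nonempty compact real solution set governs the likelihood of some exactly specified SGMLMoE (Theorem 1).
- **Worst-case rates.** The exponent $q$ can be exponential in $K$ at an identifiable truth (Theorem 2). We bound it at every truth. With binary labels, one covariate and fixed slope bounds, the worst value of $\log q$ is $K$ up to a logarithmic factor (Theorem 3).
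- **Merging.** A single-fit rule that is order-consistent and pointwise root-$N$ at every truth exists (Theorem 4). Exact merging is $\exists\mathbb R$-hard, hence NP-hard (Theorem 5).

The identifiability statement and inverse bounds for SGMLMoE quoted above therefore need additional hypotheses.

Universality theorems originate with Mnëv (1988). The form with finitely many copies follows Kapovich and Millson (2002). The closest results we know for learning models concern nonnegative matrix factorization (Shitov, 2016) and neural network training (Bertschinger et al., 2023). Those constructions store the equations in a large matrix or a designed training set. Ours stores them in the population law of one binary label given one real covariate.

**Organization.** Section 2 fixes notation. Sections 3, 4 and 5 state the results on universality, rates and merging. Appendix A contains the proofs.

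## 2. Preliminaries

**SGMLMoE Models.** We observe $N$ independent copies of $(x,y)\in\mathbb R^P\times[M]$, where $x$ has a density with bounded support. A model with $K$ experts is

$$
s_\theta(m\mid x)=\sum_{k=1}^K\frac{e^{a_k(x)}}{\sum_l e^{a_l(x)}}\cdot\frac{e^{b_{km}(x)}}{\sum_{m'}e^{b_{km'}(x)}} .
$$

All scores are affine, with $a_K=0$ and $b_{kM}=0$. Their coefficients form $\theta\in\mathbb T_K=\mathbb R^{(KM-1)(P+1)}$. We write $a_k(x)=\alpha_k+\omega_k^\top x$ and call $e^{\alpha_k}$ the *weight* of expert $k$. For $M=2$ we write $b_k(x)=\beta_k+\upsilon_k^\top x$ for its logit, so that

$$
2s_\theta(1\mid x)-1=\frac{U_\theta}{Z_\theta},\qquad U_\theta=\sum_k e^{a_k}\tanh\frac{b_k}2,\qquad Z_\theta=\sum_k e^{a_k}. \tag{1}
$$

**Fibers and Loss.** The *fiber* of a classifier $s$ is $\mathcal F_K(s)=\{\theta\in\mathbb T_K:s_\theta=s\}$. Its *order* $K_0$ is the least $K$ for which the fiber is nonempty. We call $s$ *identifiable* if $\mathcal F_{K_0}(s)$ consists of the relabelings of one parameter. We use

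$$
\mathcal D(\theta,s)=\operatorname{dist}(\theta,\mathcal F_K(s)),\qquad \mathcal D_{\rm TV}(s,s')=\tfrac12\,\mathbb E\sum_m|s(m\mid x)-s'(m\mid x)|.
$$

The loss $\mathcal D$ vanishes at every representation of $s$, so it ignores all exact symmetries.

**Maximum Likelihood.** Let $\Theta\subset\mathbb T_K$ be compact, let $s_0=s_{\theta_0}$ with $\theta_0\in\Theta$, and let $\hat\theta_N$ be the maximum-likelihood estimator (MLE) over $\Theta$. Constants in $\lesssim$ and $\asymp$ may depend on $K,M,P,\Theta$, the covariate law and the truth.

**Lemma 1 (Density rate).** *We have $\sup_{\theta_0\in\Theta}\mathbb E_{\theta_0}\mathcal D_{\rm TV}(s_{\hat\theta_N},s_{\theta_0})\lesssim N^{-1/2}$.*

Call $q\ge1$ *admissible* if $\mathcal D_{\rm TV}(s_\theta,s_0)\gtrsim\mathcal D(\theta,s_0)^q$ on $\Theta$. By Lemma 1, an admissible $q$ gives $\mathcal D(\hat\theta_N,s_0)=O_{\mathbb P}(N^{-1/(2q)})$.

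## 3. Universality of SGMLMoE Models

The mechanism is the identity

$$
X^2\cdot\frac{Y}{X+Y}+Y^2\cdot\frac{X}{X+Y}=XY .
$$

If $X$ and $Y$ are exponentials of affine functions, the left side is a pair of gated logistic experts. Replacing $(X,Y)$ by $(cX,Y/c)$ changes both experts and preserves their contribution. It also changes the gate's denominator, but other pairs can compensate. The conditions for compensation are nonlinear, and we show that they can express any polynomial system.

**Theorem 1 (Universality).** *Let $M=2$ and $P\ge1$. Let $F:\mathbb R^r\to\mathbb R^{r'}$ be a polynomial map with nonempty compact zero set $V$, computed by an arithmetic circuit of size $L$, counting inputs and outputs. There are a classifier $s_0$ of order $K_0=O(L)$, an open neighborhood $\mathcal O$ of $V$, and finitely many analytic embeddings $\iota_j:\mathcal O\to\mathbb T_{K_0}$ with disjoint images, such that:*

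*(a) $\mathcal F_{K_0}(s_0)=\bigcup_j\iota_j(V)$. At each point of this fiber, the experts are pairwise distinct and have nonzero slopes.*

*(b) $\mathcal D_{\rm TV}(s_{\iota_j(z)},s_0)\asymp\|F(z)\|$ for $z\in\mathcal O$.*

*(c) For every $\theta$ sufficiently close to $\iota_j(V)$, there is $z\in\mathcal O$ with*

$$
\|F(z)\|+\|\theta-\iota_j(z)\|^2\lesssim\mathcal D_{\rm TV}(s_\theta,s_0).
$$

Part (a) accounts for all competing models with $K_0$ experts, with no bound on their parameters. For example, the population maximizers of an exactly specified likelihood can form spheres or tori of any dimension. Taking $F(z)=z^q$ shows that every integer $q\ge2$ is the least admissible exponent of some model with $O(\log q)$ experts.

## 4. Worst-case Rates for Estimation and MM Training

A separate construction gives slow rates together with global identifiability.

**Theorem 2 (Exponentially large exponents).** *Let $M=2$ and $P=1$. Let $K\ge24$ be a multiple of $12$, and put $q=2^{K/12}$. There is an identifiable classifier $s_0=s_{\theta_0}$ of order $K$ whose coordinates lie in $[-5,5]$ and whose experts are pairwise distinct, with $|\upsilon_k|\ge1/5$. For every compact $\Theta$ with $\theta_0$ in its interior, there is $c>0$ such that:*

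*(a) The least admissible exponent is $q$.*

*(b) The MLE satisfies $\mathcal D(\hat\theta_N,s_0)=O_{\mathbb P}(N^{-1/(2q)})$ and, for large $N$,*

$$
\mathbb P_{\theta_0}\big(\mathcal D(\hat\theta_N,s_0)\ge cN^{-1/(2q)}\big)\ge c .
$$

*(c) There are $\theta_N\to\theta_0$ such that, for large $N$, every estimator $\tilde\theta$ with values in $\mathbb T_K$ satisfies*

$$
\max_{\theta\in\{\theta_0,\theta_N\}}\mathbb P_\theta\big(\mathcal D(\tilde\theta,s_\theta)\ge cN^{-1/(2q)}\big)\ge c .
$$

*(d) For every small $\varepsilon$, there is a starting point at distance $2\varepsilon$ from $\theta_0$ from which the population version of the MM algorithm of Tran et al. (2026) needs at least $c\,\varepsilon^{2-2q}$ iterations to move by $\varepsilon$.*

As $\varepsilon\to0$, accuracy $\varepsilon$ thus requires on the order of $\varepsilon^{-2^{K/12+1}}$ observations, even when the order is known.

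**Relation to the Voronoi Bounds.** On $K$-expert models near $\theta_0$, the Voronoi losses of Nguyen et al. (2024) and Tran et al. (2026) are comparable to $\|\theta-\theta_0\|$. Their inverse bounds would therefore give $q=1$. The step that fails is the linear independence of the terms in the Taylor expansion. In our examples, several experts share a gate slope. Neither stated theorem excludes this, although the proof of Tran et al. uses distinct gate slopes.

**Theorem 3 (An inverse bound at every truth).** *Let $\Theta\subset\mathbb T_K$ be compact and let $\theta_0\in\Theta$ be arbitrary.*

*(a) There is an admissible $q$ with $\log q=O(K^2MP\log(MP))$.*

*(b) Suppose $M=2$, $P=1$ and, for some $B\ge2$, all points of $\Theta$ satisfy $|\omega_k|\le B$ and $1/B\le|\upsilon_k|\le B$. Then there is an admissible $q$ with $\log q=O(K\log(KB))$.*

*The constants in $O(\cdot)$ are absolute.*

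The MLE therefore approaches the fiber at a polynomial rate in every case, including over-specified fits and constant experts.

**Table 1.** Worst-case exponent $q$ for $M=2$ and $P=1$. The lower bounds are for multiples $K\ge24$ of $12$.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Slopes as in Theorem 3(b), fixed $B\ge6$ | $2^{K/12}$ | $2^{O(K\log K)}$ |
| Arbitrary compact $\Theta$ | $2^{K/12}$ | $2^{O(K^2)}$ |

## 5. Merging and Sweep-free Model Selection

Theorem 2(c) concerns locally uniform rates. At each fixed truth, post-processing can still recover the parametric rate.

**Theorem 4 (A single-fit rule valid at every truth).** *There are maps $\mathsf M_N:\mathbb T_K\to\bigsqcup_{k\le K}\mathbb T_k$, depending only on $K,M,P,N$, with the following property. Let $\Theta\subset\mathbb T_K$ be compact, let $\theta_0\in\Theta$, and let $K_0$ be the order of $s_0$. Then $\mathsf M_N(\hat\theta_N)$ has $K_0$ experts with probability tending to one, and*

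$$
\|\mathsf M_N(\hat\theta_N)-\theta^*\|=O_{\mathbb P}(N^{-1/2})
$$

*for a fixed $\theta^*\in\mathcal F_{K_0}(s_0)$.*

This rule replaces the dendrogram by a stratification of the space of classifiers. We make no efficiency claim for it. The next result shows that merging is difficult even without noise.

**Theorem 5 (Exact merging is hard).** *The following problem is $\exists\mathbb R$-hard. The input is a binary SGMLMoE with $K+1$ experts, given by rational slopes and rational values of $e^{\alpha_k}$ and $e^{\beta_k}$. Both $K$ and $P$ are part of the input. The question is whether the same classifier can be represented with $K$ experts.*

Unless $\mathrm P=\mathrm{NP}$, no polynomial-time rule returns the correct order from every exact population fit that has at most one surplus expert.

**Conclusion and Perspectives.** Redundant experts are not the only source of singularities in classification mixtures. Minimal models with distinct experts can already encode arbitrary polynomial systems, which makes estimation slow and merging hard in the worst case. Our lower bounds use binary labels and non-generic truths. Three questions remain open: the logarithmic gap in Table 1, the worst case under pairwise distinct gate slopes, and the complexity of approximate merging.

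## A. Proofs of Main Results

### A.1 Technical Contributions

We associate a classifier and a system of equations with a graph. Proposition 1 shows that the minimal representations of the classifier are exactly the solutions of the system. Proposition 2 is its quantitative local version. The lower bounds then follow by designing graphs.

Three ideas come from earlier work. Building arithmetic from addition and inversion follows Abrahamsen et al. (2018). Repeated powering is a classical source of large Łojasiewicz exponents (see Kollár, 1999). The proof of Lemma 1 follows the normalized-score argument of Gassiat (2002).

### A.2 Exponential Sums and Proof of Lemma 1

An *exponential sum* is a finite sum $\sum_jc_je^{\gamma_j^\top x}$ with real frequencies $\gamma_j$. Below, $\|\cdot\|_1$ is taken under the covariate law, and $C^r$ norms are taken on any fixed ball.

**Lemma 2.** *Fix $T$ and $B$.*

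*(a) On exponential sums $h$ with at most $T$ terms and frequencies bounded by $B$, the following are uniformly comparable: $\|h\|_1$, $\|h\|_{C^r}$ for fixed $r\ge0$, and $\max_{\mathbf j\in\{0,\dots,T-1\}^P}|\partial^{\mathbf j}h(0)|$.*

*(b) Fix a finite set of distinct vectors $\gamma$. If each $h_\gamma$ has at most $T$ terms and sufficiently small frequencies, then $\|\sum_\gamma e^{\gamma^\top x}h_\gamma\|_1\asymp\sum_\gamma\|h_\gamma\|_1$.*

*Proof.* List $T$ frequencies $\gamma_j$, allowing repetitions. Then $h$ solves $\prod_j(\partial_i-\gamma_{ji})h=0$ for each $i\in[P]$. The common solution space has dimension $T^P$. It has a basis dual to the functionals $h\mapsto\partial^{\mathbf j}h(0)$, and this basis depends continuously on the frequencies in every $C^r$. The three quantities are norms on this space, since its elements are analytic. Compactness gives (a).

When all frequencies vanish, the space consists of polynomials. Distinct exponentials are linearly independent over the polynomials, so continuity gives (b). ∎

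For $\theta,\theta'\in\Theta$, clearing denominators gives $s_\theta(m\mid\cdot)-s_{\theta'}(m\mid\cdot)=E_m/D$. Here $E_m$ is an exponential sum with at most $T=2K^2M^{2K}$ terms, and $D$ and $1/D$ are bounded in every $C^r$. Put

$$\Phi(s)=\big(\partial^{\mathbf j}s(m\mid0)\big)_{m\in[M],\ \mathbf j\in\{0,\dots,T-1\}^P}.$$

Lemma 2(a) and the Leibniz rule give, uniformly on $\Theta^2$,

$$
\mathcal D_{\rm TV}(s_\theta,s_{\theta'})\asymp\|s_\theta-s_{\theta'}\|_{C^r}\asymp\max_{m,\mathbf j}|\partial^{\mathbf j}E_m(0)|\asymp\|\Phi(s_\theta)-\Phi(s_{\theta'})\|. \tag{2}
$$

*Proof of Lemma 1.* Let $\mathbb P$ and $\mathbb P_N$ be the true and empirical laws. Put $h=s_{\hat\theta_N}/s_{\theta_0}-1$ and $\|h\|^2=\mathbb Ph^2$. Then $\mathbb Ph=0$ and $\|h\|\ge2\mathcal D_{\rm TV}(s_{\hat\theta_N},s_{\theta_0})$.

Suppose $h\neq0$, and fix $r>P/2$. By (2), both $h/\|h\|$ and its square lie in a fixed $C^r$ ball for each label. Let $W$ be the supremum of $|\mathbb P_N-\mathbb P|$ over that ball. Then $\mathbb EW\lesssim N^{-1/2}$ uniformly in $\theta_0$ (van der Vaart and Wellner, 1996, Theorems 2.7.1 and 2.14.2). Since $h$ is uniformly bounded, $\log(1+h)\le h-ch^2$ for a constant $c>0$. Hence

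$$
0\le\mathbb P_N\log(1+h)\le W\|h\|-c(1-W)\|h\|^2 .
$$

This gives $\|h\|\lesssim W$. ∎

### A.3 Networks of Experts

In Sections A.3–A.7 we take $M=2$. Fix $w_1,\dots,w_n\in\mathbb R^P$ that are linearly independent over $\mathbb Q$. Such vectors exist for every $P\ge1$. Put $t_i=e^{w_i^\top x}$. An expert *sits at* $i$ if its gate slope is $w_i$.

**Links.** Let $i\ne j$, $h\ne0$, $c>0$, and let $J\ge1$ be an integer. With $u=c(t_j/t_i)^{1/J}$, the geometric series gives

$$
h\big(t_i-(-c)^Jt_j\big)\frac{1-u}{1+u}=ht_i+2h\sum_{l=1}^{J-1}(-c)^l\,t_i^{1-l/J}t_j^{l/J}+h(-c)^Jt_j . \tag{3}
$$

We call this function a *link* of order $J$ with parameters $(h,c)$. The middle sum is its *interior*. Interchanging $i$ and $j$ gives the same family of functions.

We have $(1-u)/(1+u)=-\tanh(\frac12\log u)$. So a link is the contribution to $U_\theta$ of two experts with logits in $\{\pm\log u\}$. They sit at $i$ and $j$ and have weights $|h|$ and $|h|c^J$.

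**Edges.** For $p>0$, define $c>1$ and $\Psi(p)$ by

$$
p=\frac1{c^3-c},\qquad \Psi(p)=pc^4=p+c+\frac1c. \tag{4}
$$

The function $c(p)$ is convex, being the inverse of a decreasing convex function. It follows that $\Psi''>0$. Also $\Psi\to\infty$ at $0$ and at $\infty$. Its minimum $\Psi_*=3\sqrt3/2$ is attained at $p_*=1/(2\sqrt3)$, where $c=\sqrt3$.

A *network* is a simple graph on $[n]$ with oriented edges and *capacities* $d_i^+,d_i^-\ge0$, where $d_i=d_i^++d_i^->0$. Each edge $i\to j$ carries a variable $p>0$ and places *loads* of sign $+$ or $-$ on its endpoints. There are two kinds of edges.

- A **single edge** has a sign $\sigma$ and a constant $A>0$. It consists of the order-2 link with parameters $(\sigma p,\sqrt A/p)$. Its interior is $-2\sigma\sqrt{At_it_j}$. Its loads have sign $\sigma$ and equal $p$ at $i$ and $A/p$ at $j$.
- A **double edge** consists of the order-4 links $(p,c)$ and $(-\Psi(p),1/c)$, with $c$ as in (4). Their interiors sum to $2(t_i^{3/4}t_j^{1/4}-t_i^{1/4}t_j^{3/4})$. Its $(+,-)$ loads are $(p,\Psi(p))$ at $i$ and $(\Psi(p),p)$ at $j$.

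In both cases, the interior $I_e$ of the edge $e$ does not depend on its variable.

**The Associated Model.** Let $p=(p_e)$ be the vector of edge variables, and let $\Lambda_i^\pm(p)$ be the total loads. Let $\theta(p)$ be the resulting model and $K$ its number of experts. Each single edge contributes two experts and each double edge four. By (3),

$$
Z_{\theta(p)}=\sum_i(\Lambda_i^++\Lambda_i^-)t_i,\qquad U_{\theta(p)}=\sum_i(\Lambda_i^+-\Lambda_i^-)t_i+\sum_eI_e. \tag{5}
$$

Let $Z$ and $U$ be the same expressions with $\Lambda$ replaced by $d=(d_i^\pm)$.

The experts of $\theta(p)$ have nonzero slopes and are pairwise distinct. Indeed, slopes from different edges are not rational multiples of each other, and $c\neq1/c$ on a double edge. Each expert is also determined by its gate slope and expert slope together.

**Padding.** A *padding edge* is an isolated single edge with sign $+$, constant $1$, and capacities $(1,0)$ at both ends. Adding one increases both $K$ and $n$ by two. A network is *padded* if it has a padding edge $e_0$ and

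$$K\le2n-3.$$

Any network can be padded with $O(K)$ further edges.

The tail expert of $e_0$ serves as the reference expert. We fix its gate score at $w_1^\top x$ instead of $0$, which merely translates $\mathbb T_K$. Accordingly, we always take $p_{e_0}=1$.

### A.4 Global Rigidity

**Proposition 1.** *For a padded network, the models with at most $K$ experts that satisfy $U_\theta/Z_\theta=U/Z$ are exactly the relabelings of the models $\theta(p)$ with $\Lambda(p)=d$.*

Any finite set of frequencies lies in a free abelian group $\Gamma\subset\mathbb R^P$ with a finite basis containing $w_1/\ell,\dots,w_n/\ell$, for some integer $\ell$. Exponential sums with frequencies in $\Gamma$ form a Laurent polynomial ring. Newton polytopes are taken in $\Gamma\otimes\mathbb R$, where the $w_i$ are linearly independent. A rational identity between exponential sums remains valid when each $e^{\gamma^\top x}$ is replaced by $e^{\lambda(\gamma)}$, as an identity of meromorphic functions of $\lambda\in\operatorname{Hom}(\Gamma,\mathbb C)$.

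**Lemma 3 (Sparse multiples).** *If the exponential sum $Q$ has at least two terms, then $ZQ$ has at least $2n-2$ terms.*

*Proof.* Let $\Delta=\operatorname{conv}\{w_i\}$, and let $\Pi$ be the Newton polytope of $Q$. Then $ZQ$ has Newton polytope $\Delta+\Pi$. Let $C_i$ be the cone of real linear functionals that are maximized over $\Delta$ at $w_i$. The vertices of $\Delta+\Pi$ correspond bijectively to pairs $(i,\chi)$, where $\chi$ is a vertex of $\Pi$ whose normal cone shares an interior point with $C_i$.

Call $i$ *pure* if it occurs in only one such pair $(i,\chi_i)$. Then $C_i$ lies in the normal cone of $\chi_i$. If $n_0$ indices are pure, there are at least $2n-n_0$ vertices. We may therefore assume $n_0\ge3$.

For pure $i\ne j$, the cone $C_i\cap C_j$ spans $(w_i-w_j)^\perp$ and annihilates $\chi_i-\chi_j$. Hence $\chi_i-\chi_j=\kappa_{ij}(w_i-w_j)$, and $\kappa_{ij}\ge0$. Summing around pure triples shows that all $\kappa_{ij}$ equal one number $\kappa$. If $\kappa=0$, the normal cone of $\chi_i$ contains $C_i+C_j$, which is the whole space. Then $\Pi$ is a point, contrary to assumption. So $\kappa>0$.

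For a pure triple $i,j,l$, choose a functional maximized over $\Delta$ exactly on $\operatorname{conv}\{w_i,w_j,w_l\}$. Its small perturbations lie in $C_i\cup C_j\cup C_l$. It therefore selects the triangular face of $\Delta+\Pi$ with vertices $w_i+\chi_i$, $w_j+\chi_j$ and $w_l+\chi_l$. The part of $ZQ$ on this face is divisible by $d_it_i+d_jt_j+d_lt_l$.

Suppose this part has only three terms. Evaluate it along a continuous path $\lambda$ with $(d_it_i,d_jt_j,d_lt_l)=(1,\tau,-1-\tau)$. We obtain

$$
c_1+c_2\tau^{1+\kappa}+c_3(1+\tau)^{1+\kappa}=0\qquad(\tau>0),
$$

with nonzero constants $c_1,c_2,c_3$. Differentiating and letting $\tau\to0$ gives $c_3=0$, a contradiction.

Thus each of the $\binom{n_0}3$ triangles contains a frequency of $ZQ$ that is not a vertex. The points $w_i+\chi_i$ are affinely independent, so such a frequency lies in at most $n_0-2$ triangles. The number of terms is at least

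$$
2n-n_0+\frac{n_0(n_0-1)}6=2n-2+\frac{(n_0-3)(n_0-4)}6\ge2n-2 .\qquad∎
$$

**Lemma 4 (Cancellation of poles).** *Let $b$ range over finitely many nonconstant affine functions, no two equal up to sign. Let each $H_b$ be a nonzero real linear combination of the $t_i$. If $\sum_bH_b\tanh(b/2)$ is an exponential sum, then every summand is a link.*

*Proof.* Choose $b=\beta+\upsilon^\top x$ with $\|\upsilon\|$ maximal. Consider the polar hyperplane

$$\mathcal H=\{\lambda:\beta+\lambda(\upsilon)=\mathrm i\pi\}.$$

The function $\tanh(b'/2)$ has a pole along $\mathcal H$ only if $b'$ is an odd integer multiple of $b$. By maximality, no other summand has such a pole. Hence $H_b$ vanishes on $\mathcal H$.

On $\mathcal H$, the functions $t_i$ and $t_j$ are proportional exactly when $w_j-w_i\in\mathbb Q\upsilon$. This holds for at most one pair $\{i,j\}$. Pairwise nonproportional exponentials are linearly independent. Therefore $H_b=h_it_i+h_jt_j$, where we order the pair so that $w_j-w_i=J\upsilon$ with $J>0$.

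Put $c=e^\beta$. Vanishing on $\mathcal H$ means $h_i+h_jc^{-J}e^{\mathrm i\pi J}=0$. So $J$ is an integer and $h_j=-(-c)^Jh_i$, which makes the summand a link. Subtract it and use induction. ∎

*Proof of Proposition 1.* By (5), every solution $p$ gives such a model. Conversely, let $\theta$ have at most $K$ experts and satisfy $U_\theta Z=UZ_\theta$.

**Step 1: The gate is determined.** In the variables $y_i=t_i^{1/\ell}$, we have $Z=\sum_id_iy_i^\ell$. This polynomial is irreducible because $n\ge3$. It does not divide $U$, which is homogeneous of the same degree and has interior terms. It does not divide any $1+e^{b_k}$, because its Newton polytope has dimension at least two.

Multiplying $U_\theta Z=UZ_\theta$ by $\prod_k(1+e^{b_k})$ therefore shows that $Z$ divides $Z_\theta$. Since $Z_\theta$ has at most $2n-3$ terms, Lemma 3 shows that the quotient is a monomial. After a common shift of the gate scores, $Z_\theta=Z$ and $U_\theta=U$. Weights are positive, so every expert sits at a vertex.

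**Step 2: Reduction to links.** Group the nonconstant experts by their logit up to sign. By Lemma 4, each group contributes zero or a link. Every link uses at least two experts. Constant experts contribute only multiples of the $t_i$.

Interiors on different pairs of vertices have disjoint sets of frequencies. Hence the links on each edge $e$ must have total interior $I_e$.

**Step 3: Each edge needs its full number of experts.** A link of order $J$ has exactly $J-1$ interior terms. So a single edge needs at least one link. If it has exactly one, then $J=2$ and $hc=\sigma\sqrt A$, as prescribed.

A double edge needs at least two links, since the only links with two interior terms have exponents $1/3$ and $2/3$. Suppose it has exactly two, with orders $J\ge J'$ and parameters $(h,c)$ and $(h',c')$.

If $J>J'$, the term with exponent $1/J$ cannot cancel, so $J=4$. The coefficients at $1/4$ and $3/4$ then have the same sign, a contradiction. Thus $J=J'$, and this order is divisible by $4$. The two groups are different, so $c\ne c'$. Consequently $hc^l+h'c'^l$ vanishes for at most one $l$. This forces $J=4$ and

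$$
(hc^l+h'c'^l)_{l=1,2,3}=(-1,0,1). \tag{6}
$$

Name the links so that $\varrho=hc^2=-h'c'^2>0$. Then $\varrho(c-c')=1=\varrho(1/c'-1/c)$. Hence $c'=1/c<1$ and $h=1/(c^3-c)$, again as prescribed.

**Step 4: Counting.** The edges require at least $K$ experts in total. So every count above is an equality and there are no other experts. Thus $\theta$ is a relabeling of some $\theta(p)$. Comparing coefficients in (5) gives $\Lambda(p)=d$. ∎

### A.5 Local Structure

Let $\Lambda(p^0)=d$. For $\theta$ near $\theta(p^0)$, let $p_e(\theta)$ be the weight of the tail expert of edge $e$. On a double edge, use the link with $h>0$.

**Proposition 2.** *In a padded network, the following hold uniformly for $p,p'$ near $p^0$ and $\theta$ near $\theta(p^0)$:*

$$
\mathcal D_{\rm TV}(s_{\theta(p)},s_{\theta(p')})\asymp\|\Lambda(p)-\Lambda(p')\|, \tag{7}
$$

$$
\|\theta-\theta(p(\theta))\|^2+\|\Lambda(p(\theta))-\Lambda(p')\|\lesssim\mathcal D_{\rm TV}(s_\theta,s_{\theta(p')}). \tag{8}
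$$

*Proof.* Write $\theta=(\vartheta,\xi)$. The vector $\vartheta$ collects the intercepts, and the rows of $\xi$ are the deviations of the slopes from their network values. Then $\theta(p)=(\vartheta(p),0)$. Put

$$p=p(\theta),\qquad \nu=\vartheta-\vartheta(p),\qquad\rho=\Lambda(p)-\Lambda(p').$$

The coordinates of $\nu$ that define $p$ vanish. The coordinates of $\rho$ at the reference vertex also vanish.

**Step 1: Fixed slopes.** We claim that

$$
\mathcal D_{\rm TV}(s_{(\vartheta,0)},s_{\theta(p')})\asymp\|\nu\|+\|\rho\|. \tag{9}
$$

Let $\partial_\nu$ denote the directional derivative at $\theta(p^0)$, and put

$$
\dot Z=\partial_\nu Z_\theta+\sum_i(\rho_i^++\rho_i^-)t_i,\qquad \dot U=\partial_\nu U_\theta+\sum_i(\rho_i^+-\rho_i^-)t_i .
$$

By (5), uniformly on the support of $x$,

$$
U_{(\vartheta,0)}Z_{\theta(p')}-U_{\theta(p')}Z_{(\vartheta,0)}=\dot UZ-U\dot Z+o(\|\nu\|+\|\rho\|).
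$$

It suffices to show that the linear map $(\nu,\rho)\mapsto\dot UZ-U\dot Z$ is injective, subject to the vanishing conditions above.

Suppose its value is zero. Then $Z$ divides $\dot Z$, so $\dot Z$ is a constant multiple of $Z$. The coefficient of $\dot Z$ at the reference vertex is zero. Hence $\dot Z=\dot U=0$.

Up to sign, a link of the network is $e^{a_2}\tanh(b_2/2)-e^{a_1}\tanh(b_1/2)$. Here $b_1=b_2=b$ and $a_2=a_1+Jb$, with $J$ even. At $b=\mathrm i\pi+\tau$, its derivative in direction $\nu$ is

$$
e^{a_1}\left[-\frac{2(\dot b_2-\dot b_1)}{\tau^2}+\frac{2(\dot a_2-\dot a_1-J\dot b_2)}{\tau}+O(1)\right].
$$

No expert of another link has a pole along this hyperplane. Thus $\dot b_1=\dot b_2$ and $\dot a_2-\dot a_1=J\dot b_2$. In other words, $\nu$ only varies the parameters $(h,c)$ of each link. Since $\dot U=0$, the interior of each edge is stationary.

On a single edge, $\dot h=0$ and $hc$ is stationary, so $\dot c=0$. On a double edge, we have $\dot h=0$. Differentiating (6) and dividing by $c'^l$ gives

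$$
h\frac{\dot c}{c}\,l\,(c/c')^l+\dot h'+h'\frac{\dot c'}{c'}\,l=0,\qquad l=1,2,3.
$$

The sequence $l(c/c')^l$ is strictly convex, so $\dot c=\dot h'=\dot c'=0$. Hence $\nu=0$, and then $\rho=0$. This proves (9), and (7) is the case $\nu=0$.

**Step 2: Moving slopes.** Up to a denominator bounded above and below, $s_{(\vartheta,0)}(1\mid x)-s_{\theta(p')}(1\mid x)$ equals $\sum_\gamma E_\gamma(\vartheta)e^{\gamma^\top x}$. The finite set of distinct frequencies $\gamma$ is fixed. Each $E_\gamma$ is an exponential sum in $\vartheta$, with fixed frequencies and with coefficients depending on $p'$. Moreover,

$$s_{(\vartheta,\xi)}(1\mid x)=s_{(\vartheta+\xi x,0)}(1\mid x).$$

Apply Lemma 2 to the functions $x\mapsto E_\gamma(\vartheta+\xi x)$, whose frequencies are $O(\|\xi\|)$. With $\delta=\mathcal D_{\rm TV}(s_\theta,s_{\theta(p')})$, we obtain

$$
\delta\asymp\sum_\gamma\sup_{\|x'\|\le1}|E_\gamma(\vartheta+\xi x')|\asymp\sup_{\|x'\|\le1}\mathcal D_{\rm TV}(s_{(\vartheta+\xi x',0)},s_{\theta(p')}).
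$$

By (9), the bound $\|\nu\|+\|\rho\|\lesssim\delta$ holds at each intercept vector $\vartheta+\xi x'$ with $\|x'\|\le1$.

In particular, the total weight at each such vector is within $O(\delta)$ of the total load of $p'$. Let $\xi_k$ be the deviation of the $k$th gate slope. A second difference gives

$$
\sum_ke^{\alpha_k}\big(2\cosh(\xi_k^\top x')-2\big)\lesssim\delta\qquad(\|x'\|\le1).
$$

So the gate slopes deviate by $O(\sqrt\delta)$. In $\vartheta(p)$, the expert intercepts are fixed linear functions of the gate intercepts. These relations hold up to $O(\delta)$ at every $\vartheta+\xi x'$. Hence the expert slopes also deviate by $O(\sqrt\delta)$, which proves (8). ∎

### A.6 Proof of Theorem 1

**Step 1: Elementary equations.** Put $\varphi(z)=z/(2+z)$. An *elementary equation* has a constant right side, and its left side is a sum of terms $az$ or $a\varphi(z)$ with $a>0$. All variables range over $(-1,\infty)$.

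Subtract from each gate of the circuit its value at $0$, and write products as differences of squares. This gives a program of size $O(L)$ that computes $F-F(0)$ by squarings and two-term linear combinations. For a small $\eta>0$, we represent each program value $g$ by a variable equal to $\eta g$.

For each such variable $z$, introduce $\bar z$ with $\bar z+z=0$. Every linear combination can then be defined by an elementary equation. For a squaring, use

$$
z_1+\tfrac12\varphi(z)+\tfrac12\varphi(\bar z)=0,\qquad \varphi(z_2)+z_1=0,\qquad z_3+\tfrac2\eta z_2=0 .
$$

Since $\varphi(z)+\varphi(-z)=2\varphi(-z^2/2)$, these equations give $z_2=-z^2/2$ and $z_3=z^2/\eta$. Finally, equate the $j$th output variable to $-\eta F_j(0)$.

Each non-input variable is determined by earlier ones through an equation with nonzero derivative in that variable. Once these defining equations hold, the residual of the output equations is $\eta F$. Hence every solution comes from a point of $V$. Conversely, all variables are $O(\eta)$ on a bounded neighborhood $\mathcal O$ of $V$. For small $\eta$, every point of $V$ therefore gives a solution.

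Every variable occurs in a term of the form $az$. By splitting terms, we may assume that it occurs in at least two terms.

**Step 2: A cycle for each variable.** Suppose a variable occurs in $k$ terms. Take a cycle of $2k$ double edges with alternating orientations. At each vertex, the load of one sign is the sum of the two edge variables. Give that sign capacity $5/24$. The edge variables then alternate between $p$ and $5/24-p$.

The load of the other sign is

$$
\zeta(p)=\Psi(p)+\Psi(5/24-p).
$$

This sign is $+$ at $k$ vertices and $-$ at the other $k$. The function $\zeta$ has positive second derivative, is symmetric about $5/48$, and diverges at both ends. Put $\zeta_0=\zeta(1/6)>\min\zeta$. We encode the variable $z$ by

$$
\zeta_0+1-\zeta(p)=\frac1{1+z}.
$$

Each small $z$ corresponds to exactly two values of $p$. Both are analytic in $z$ with nonzero derivative.

**Step 3: A vertex for each equation.** Create one vertex per equation. Assign to each of its terms two unused vertices of that variable's cycle, one where $\zeta$ has sign $+$ and one where it has sign $-$. Join each to the equation vertex by a single edge of that sign, oriented away from the cycle, using the following values.

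| Term | Capacity at cycle vertex | Edge constant $A$ | Resulting load at equation vertex |
|---|---|---|---|
| $az$ | $\zeta_0+1$ | $a$ | $a+az$ |
| $a\varphi(z)$ | $\zeta_0+2$ | $2a$ | $a+a\varphi(z)$ |

Positivity of the edge variable in the first row ensures that $z$ is well defined and exceeds $-1$. Set both capacities of the equation vertex equal to the right side plus the sum of the coefficients $a$. This number is positive for small $\eta$. Now pad the network. The result has $K=O(L)$.

**Step 4: The fiber.** The solutions of $\Lambda(p)=d$ are the points of $V$ together with a choice of one of two branches for each variable. For a choice $j$ and a point $z\in\mathcal O$, let $p^j(z)$ be the corresponding edge variables. They satisfy all load equations except possibly the output equations. Thus

$$\|\Lambda(p^j(z))-d\|\asymp\|F(z)\|.$$

Define $s_0$ by $2s_0(1\mid\cdot)-1=U/Z$. Take as embeddings the maps $z\mapsto\theta(p^j(z))$ and all their relabelings. Their images are disjoint, because experts are distinguished by their slopes and branches by their weights. Proposition 1 gives $K_0=K$ and (a). Equation (7) and compactness of $V$ give (b), after shrinking $\mathcal O$.

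For (c), put $p=p(\theta)$ and $R=\|\Lambda(p)-d\|$. Choose $z$ so that $p^j(z)$ agrees with $p$ on one edge of each input cycle. On any cycle, one edge variable determines the other cycle edges and the attached single edges up to $O(R)$. Each defining equation then determines the next variable up to $O(R)$. By induction, $\|p-p^j(z)\|\lesssim R$, and hence $\|F(z)\|\lesssim R$. Now apply (8). ∎

### A.7 Proof of Theorem 2

**Step 1: Construction.** Put $L=K/12-1$, so that $q=2^{L+1}$. Take disjoint double edges $i_l\to j_l$ for $l\in[L]$. Add the following single edges, all with $A=1$:

- for $l<L$, a $+$ edge $j_l\to i_{l+1}$ and a $-$ edge $i_l\to j_{l+1}$;
- a cyclically oriented $+$ triangle through $i_1$ and two new vertices;
- a cyclically oriented $-$ triangle through $j_1$ and two new vertices;
- $2L+2$ padding edges.

There are $12L+12=K$ experts and $n=6L+8$ vertices, so the network is padded. Let $p^0$ equal $p_*$ on double edges and $1$ on single edges. Set $d=\Lambda(p^0)$ and $\theta_0=\theta(p^0)$.

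The maximum degree is at most four, so the graph has a proper coloring by $1,\dots,5$. Choose the $w_i$ within $1/10$ of their colors. This gives the stated bounds on $\theta_0$.

Let $p_l$ be the variable on the $l$th double edge. Each edge from level $l$ to level $l+1$, with variable $z$, gives the load equations

$$
\Psi(p_l)-\Psi_*=1-z,\qquad p_{l+1}-p_*=1-1/z. \tag{10}
$$

The last level gives $\Psi(p_L)=\Psi_*$. Summing the three load equations of a triangle, with edge variables $z_e$, gives

$$
p_1-p_*=-\sum_e\frac{(z_e-1)^2}{z_e}. \tag{11}
$$

The last level forces $p_L=p_*$. Then (10) forces $p_l=p_*$ for all $l$, and (11) forces $z_e=1$. So $p^0$ is the only solution. By Proposition 1, $s_0$ is identifiable of order $K$.

**Step 2: The exponent $q$ is admissible.** For $p$ near $p^0$, put $R=\|\Lambda(p)-d\|$ and $\delta_l=|p_l-p_*|$. Let $\delta_0$ be the largest deviation of a triangle variable from $1$. Equations (10) and (11) hold up to $O(R)$. Since $\Psi''(p_*)>0$,

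$$
\delta_L^2\lesssim R,\qquad\delta_l^2\lesssim\delta_{l+1}+R,\qquad\delta_{l+1}\lesssim\delta_l^2+R\qquad(0\le l<L). \tag{12}
$$

The first two bounds and (10) give $\|p-p^0\|\lesssim R^{1/q}$. With (8), this proves the inverse bound near $\theta_0$ and its relabelings. On the rest of $\Theta$, the total variation is bounded below by compactness.

**Step 3: A slow curve.** For small $\tau>0$, put $z=1+\tau$. Give the edges of each triangle, starting from its ladder vertex, the values

$$z,\qquad 2-1/z,\qquad (3z-2)/(2z-1).$$

Define the remaining ladder variables by (11) and (10), and call the result $p^\tau$. All load equations hold except $\Psi(p_L)=\Psi_*$, and $\delta_l\asymp\tau^{2^l}$. Write $s_\tau=s_{\theta(p^\tau)}$. By (7),

$$
\|\theta(p^\tau)-\theta_0\|\asymp\tau,\qquad\mathcal D_{\rm TV}(s_\tau,s_0)\asymp\tau^q. \tag{13}
$$

This completes (a). Lemma 1 then gives the upper bound in (b).

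**Step 4: Statistical lower bounds.** We claim that there is $\kappa>0$ such that, for small $\tau$ and all $\theta\in\mathbb T_K$,

$$
\mathcal D_{\rm TV}(s_\theta,s_\tau)\le\kappa\tau^q\quad\Longrightarrow\quad\mathcal D(\theta,s_0)\gtrsim\tau. \tag{14}
$$

It suffices to consider $\theta$ near $\theta_0$. With $p=p(\theta)$, inequality (8) gives $\|\Lambda(p)-\Lambda(p^\tau)\|\lesssim\kappa\tau^q$. For small $\kappa$, it follows that $R\lesssim\tau^q$ and $\Psi(p_L)-\Psi_*\gtrsim\tau^q$. Hence $\delta_L\gtrsim\tau^{2^L}$. The last bound in (12) now gives $\delta_l\gtrsim\tau^{2^l}$ by downward induction. The case $l=0$ proves (14).

Take $\tau_N^q=C_0N^{-1/2}$ and $\theta_N=\theta(p^{\tau_N})$. By (2) and (13), the one-observation $\chi^2$ divergence of $\theta_N$ from $\theta_0$ is $O(1/N)$. By Cauchy–Schwarz, there is $C_1$, depending on $C_0$, such that every event $\mathcal E$ of the sample satisfies

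$$
\mathbb P_{\theta_N}(\mathcal E)^2\le C_1\mathbb P_{\theta_0}(\mathcal E). \tag{15}
$$

For large $C_0$, Lemma 1 shows that $\hat\theta_N$ satisfies the hypothesis of (14) with $\mathbb P_{\theta_N}$-probability at least $1/2$. Together with (15), this proves the lower bound in (b).

By (14), the fibers of $s_0$ and $s_{\theta_N}$ are at distance $\gtrsim\tau_N$. For small $c$, the events $\{\mathcal D(\tilde\theta,s_0)<c\tau_N\}$ and $\{\mathcal D(\tilde\theta,s_{\theta_N})<c\tau_N\}$ are therefore disjoint. Applying (15) to the second event gives (c).

**Step 5: MM iterations.** The population algorithm minimizes a quadratic majorizer of the negative log-likelihood that is tangent at the current iterate. Put $\hat x=(1,x)^\top$, and let $r_k$ be the current responsibilities. The Hessian of the majorizer is block diagonal, with blocks

$$
\Big(\tfrac34I-\tfrac{\mathbf 1\mathbf 1^\top}{2(K-1)}\Big)\otimes\mathbb E[\hat x\hat x^\top]\qquad\text{and}\qquad\tfrac14\mathbb E[r_k\hat x\hat x^\top].
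$$

These are uniformly positive definite near $\theta_0$. So a step taken from that neighborhood decreases the Kullback–Leibler divergence by $\gtrsim\|\theta^{(t+1)}-\theta^{(t)}\|^2$.

Start on the curve (13) at distance $2\varepsilon$ from $\theta_0$. The initial divergence is $O(\varepsilon^{2q})$. If the iterates first move by $\varepsilon$ at time $t$, then

$$
\varepsilon^2\le t\sum_{t'<t}\|\theta^{(t'+1)}-\theta^{(t')}\|^2\lesssim t\,\varepsilon^{2q}.
$$

This proves (d). ∎

### A.8 Proof of Theorem 3

We use Kurdyka and Spodzieja (2014, Corollary 6). If $H$ is a real polynomial map of degree at most $\delta$ in $\nu$ variables, then near each of its zeros

$$
\|H(\cdot)\|\gtrsim\operatorname{dist}(\cdot,H^{-1}(0))^{\delta(6\delta-3)^{\nu-1}}. \tag{16}
$$

Our variables are the slopes and exponentiated intercepts, so $\nu=(KM-1)(P+1)$. By compactness, it suffices to work near a point $\theta^*\in\Theta\cap\mathcal F_K(s_0)$. There we need a polynomial map $H$ that vanishes exactly on the fiber and satisfies $\|H(\theta)\|\lesssim\mathcal D_{\rm TV}(s_\theta,s_0)$.

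**Part (a).** Take $H=(\partial^{\mathbf j}E_m(0))_{m,\mathbf j}$ from (2), with $\theta'=\theta_0$. Its degree is at most $PT+K+1$, where $T=2K^2M^{2K}$. Now apply (16).

**Part (b).** Near $\theta^*$, the signs of the expert slopes are fixed. Each expert's probability of class 1 is $1/(1+u_k)$ or $u_k/(1+u_k)$, where $u_k=c_ke^{|\upsilon_k|x}$ and $c_k=e^{\pm\beta_k}$. Use $c_k$ as a variable, and define $u_k^0$ in the same way for $\theta_0$. Put

$$
G=Z_\theta Z_{\theta_0}\,(s_\theta-s_0)(1\mid\cdot),\qquad E=G\prod_k(1+u_k)(1+u_k^0).
$$

Then $E$ is an exponential sum, and $\|E\|_1\asymp\mathcal D_{\rm TV}(s_\theta,s_0)$. At $\theta^*$, all terms in its expansion have frequency at most $(2K+2)B$.

Consider the numbers obtained by adding to some $\omega_k^*+\omega_l^0$ a nonnegative integer combination of the $|\upsilon_k^*|$ and $|\upsilon_k^0|$. They form a discrete set. Choose $\Omega\in((2K+2)B,(2K+3)B)$ outside it.

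Expand each expert in $G$ as a geometric series, and let $G_\Omega$ be the sum of the terms with frequency below $\Omega$. The list of these terms is constant near $\theta^*$. There are $O(K^3B^2)$ of them, and their coefficients are monomials of degree $O(KB^2)$.

The sum $G_\Omega$ is also the part of $ES$ below frequency $\Omega$, where $S$ is a sufficiently long fixed truncation of the series for $\prod_k(1+u_k)^{-1}(1+u_k^0)^{-1}$. Lemma 2(b) therefore gives

$$\|G_\Omega\|_1\lesssim\|ES\|_1\lesssim\|E\|_1.$$

Conversely, if $G_\Omega=0$, then $E$ has no term below $\Omega$, so $E=0$. By Lemma 2(a), the first $O(K^3B^2)$ derivatives of $G_\Omega$ at $0$ form a suitable map $H$. Its degree is $O(K^3B^2)$, and (16) applies with $\nu=4K-2$. ∎

### A.9 Proof of Theorem 4

By (2), the map $\Phi$ is injective on classifiers of order at most $K$. It is a rational function of the slopes and exponentiated intercepts, so its image $\mathcal S$ is semialgebraic.

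We use semialgebraic choice and stratification (van den Dries and Miller, 1996, Section 4). Choice gives a map $\varsigma$ that assigns to each point of $\mathcal S$ a representation of minimal order, and that is semialgebraic in these coordinates. Stratification gives a finite partition of $\mathcal S$ into $C^1$ submanifolds with two properties:

- on each stratum, the order is constant and $\varsigma$ is $C^1$;
- a stratum that meets the closure of another stratum has smaller dimension than it.

Given $\theta$, consider the strata within distance $N^{-1/4}$ of $\Phi(s_\theta)$, and select one of least dimension. Choose a point $\phi$ in it whose distance from $\Phi(s_\theta)$ is within $1/N$ of the infimum. Set $\mathsf M_N(\theta)=\varsigma(\phi)$. These choices can be made semialgebraically, hence measurably.

Let $\phi_0=\Phi(s_0)$, and let $\mathcal S_0$ be its stratum. Lemma 1 and (2) give

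$$\|\Phi(s_{\hat\theta_N})-\phi_0\|=O_{\mathbb P}(N^{-1/2}).$$

With probability tending to one, $\mathcal S_0$ is eligible and every other eligible stratum has $\phi_0$ in its closure. Those strata have larger dimension, so $\mathcal S_0$ is selected. The output then has $K_0$ experts, and $\|\phi-\phi_0\|=O_{\mathbb P}(N^{-1/2})$. Since $\varsigma$ is locally Lipschitz on $\mathcal S_0$, the theorem holds with $\theta^*=\varsigma(\phi_0)$. ∎

### A.10 Proof of Theorem 5

It is $\exists\mathbb R$-complete to decide whether rational quadratic polynomials $f_1,\dots,f_m$ have a common zero in the unit ball (Schaefer, 2013, Lemma 3.9). Given such polynomials, put

$$
F(z_0,z)=-\sum_jf_j(z)^2-(z_0^2+\|z\|^2-1)^2 .
$$

The zeros of $F$ lie on the unit sphere, and they exist exactly when the answer is positive. Also $F(0)<0$.

**Step 1: The network.** Build the network of Section A.6 for $F$. Take $P=n$, with $w_1,\dots,w_n$ the standard basis. On the unit ball, the program values are at most singly exponential in the input length. So $\eta$ can be a rational number of polynomial length. By Proposition 1, $U/Z$ is represented by at most $K$ experts if and only if $F$ has a zero.

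**Step 2: A representation with $K+1$ experts.** Set all elementary variables to zero, so that the cycle variables alternate between $1/6$ and $1/24$. Every load equation holds except at the output vertex $i$. There both loads fall short by $\eta|F(0)|$. Add one expert at $i$ with weight $2\eta|F(0)|$ and logit zero. By (5), the resulting model represents $U/Z$ exactly.

**Step 3: Rationality.** On the cycles, (4) gives $c\in\{2,3\}$. On the single edges of a term $az$ we have $c=\sqrt a$, and on those of a term $a\varphi(z)$ we have $c=\sqrt{a/2}$.

A positive rational $m_1/m_2=m_1m_2/m_2^2$ is a sum of polynomially many rational squares, obtained from the binary expansion of $m_1m_2$. Before building the network, we split the terms so that all these square roots are rational. The identity $1=(3/5)^2+(4/5)^2$ lets us keep at least two terms per variable.

All slopes, weights and exponentiated intercepts of the $(K+1)$-expert model are now rational and computable in polynomial time. This model has a representation with $K$ experts exactly when the quadratic system has a zero in the unit ball. ∎
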